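# DEEP RANDOM CONVOLUTIONAL FEATURES: HOW MANY FILTERS DOES THE CROSS-CORRELATION KERNEL NEED?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Random convolutional features approximate the cross-correlation kernel with one layer of Gaussian filters. We show that, for relative accuracy, they need a number of filters exponential in the scaled signal energy $E$, and that depth removes this cost. We construct features with $D$ layers whose inner products are unbiased for the same kernel. The number of filters they need per layer is $\exp(\Theta(E/D^2))$, up to a factor $\mathcal O(D)$. At a suitable depth, $\mathcal O(\min\{E,\log N\}\,\varepsilon^{-2}\log(1/\eta))$ filters give relative error $\varepsilon$ with probability $1-\eta$ on signals of length $N$. Up to a constant, this is optimal among all networks that process the outputs of Gaussian filters.

***Index Terms—*** Random Convolutional Features, Cross-Correlation Kernel, Depth–Width Tradeoff, Lower Bounds.

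## 1. INTRODUCTION

To classify time signals with a kernel machine, one needs a similarity measure that does not depend on how the signals are aligned. A natural choice is the cross-correlation kernel [1] [2],

$$\mathcal K(\mathbf f,\mathbf g)=\frac1N\sum_{x}\exp\big(\gamma(\mathbf f\star\mathbf g)_x\big),\qquad (\mathbf f\star\mathbf g)_x=\sum_k f_kg_{k+x},$$

with indices modulo $N$. Jiménez and Raj [1] linearized it with the *random convolutional features*

$$\psi(\mathbf f)_b=\frac{\sqrt2}{N\sqrt M}\,e^{\gamma\|\mathbf f\|^2/2}\sum_t\cos\big((\mathbf w_b*\mathbf f)_t+u_b\big),\tag{1}$$

built from $M$ Gaussian filters $\mathbf w_b$ and uniform phases $u_b$. For $L$ signals with $\gamma\|\mathbf f\|^2\le E$, they obtain additive error $\varepsilon$ with probability $1-\eta$ from $\mathcal O(e^{2E}\varepsilon^{-2}\log(L/\eta))$ filters.

The scale of a kernel is arbitrary, so we measure errors in units of $\sqrt{\mathcal K(\mathbf f,\mathbf f)\mathcal K(\mathbf g,\mathbf g)}$ and call them *relative*. This does not absorb the exponential factor: an impulse with $E=\log N$ has $\mathcal K(\mathbf f,\mathbf f)<2$. Nor can $E$ be kept small, since one alignment outweighs all the others only when $E$ is at least of order $\log N$.

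The features (1) are random Fourier features [3] averaged over a group, as in [4] [5]. Relative error has been studied for kernel distances without this average [6] [7]. Recent work on shift-invariant maps concerns injectivity [8] and memorization [9].

The closest tool we know is the recursive form [10] of TensorSketch [11]. It has been applied to sums of Gaussian kernels [12] and combined with random features for neural kernels [13]. Used on all shifts of a signal, the method of [10] expands the kernel to a degree $q$ of order at least $E$ and takes $q$ linear sketches of size at least $q/\varepsilon^2$. This amounts to at least order $E^2/\varepsilon^2$ filters.

We ask whether the exponential cost of (1) is real, and how it changes if the filters are arranged in layers *while the kernel stays the same*. The cost is real, and $D$ layers divide its exponent by $D^2$, up to constants. A depth of order $\sqrt E$ then brings the total number of filters down to order $E/\varepsilon^2$, which is optimal for long signals.

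Our construction splits the kernel's exponential into $D$ equal factors and multiplies their random features, as is done for compositional kernels [14]. The product is compressed as in [10] [11]. The new ingredient is that every frequency is routed independently between layers. Without this, depth divides the exponent by at most $\mathcal O(D)$.

Section 2 gives the construction and its guarantees. Section 3 gives test signals on which the guarantees are tight, and Section 4 discusses their limits. All proofs are in the appendix.

## 2. METHODS

We first define the features and then bound their error.

**Notation:** Signals are real and indexed by $\mathbb Z_N$, with $N\ge3$, and $*$ is circular convolution. The number $E\ge1$ bounds $\gamma\|\mathbf f\|^2$ for all signals considered. We write $\operatorname{avg}$ for the mean over $\mathbb Z_N$ and $\hat z(\xi)=\operatorname{avg}_t z(t)e^{-2\pi\mathrm i\xi t/N}$. Logarithms are natural, and implied constants are absolute.

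### 2.1. Deep Random Convolutional Features

The network has $D$ layers, $M$ channels indexed by $\mathbb Z_M$, and $Q\le M$ filters per layer.

**Definition.** Draw the following independently, once for all signals:

- for $1\le l\le D$ and $0\le b<Q$, a filter $\mathbf w_{l,b}$ with independent $\mathcal N(0,\gamma/D)$ entries and a phase $u_{l,b}$ uniform in $[0,2\pi)$;
- for $2\le l\le D$ and $(c,\xi)\in\mathbb Z_M\times\mathbb Z_N$, a uniform channel $\tau_l(c,\xi)$ and a uniform unit complex number $\sigma_l(c,\xi)$.

The *deep random convolutional feature* $\Psi(\mathbf f)\in\mathbb C^M$ is the output of Algorithm 1.

> **Data:** A signal $\mathbf f$
>
> **Result:** $\Psi(\mathbf f)$
>
> Set $e_{l,b}(t)=Q^{-1/2}\exp\big(\mathrm i(\mathbf w_{l,b}*\mathbf f)_t+\mathrm iu_{l,b}\big)$ for $b<Q$, and $e_{l,b}=0$ otherwise;
>
> Set $z_{1,c}=e_{1,c}$ for every channel $c$;
>
> **for** $l=2,\dots,D$ **do**
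>
> &emsp;Route: $\hat y_{l,c}(\xi)=\sum_{c':\,\tau_l(c',\xi)=c}\sigma_l(c',\xi)\,\hat z_{l-1,c'}(\xi)$;
>
> &emsp;Multiply: $z_{l,c}(t)=\sum_b y_{l,c-b}(t)\,e_{l,b}(t)$;
>
> **end**
>
> **Return** $\Psi(\mathbf f)_c=e^{\gamma\|\mathbf f\|^2/2}\operatorname{avg}_t z_{D,c}(t)$

**Algorithm 1:** Computing deep random convolutional features

With FFTs along time and along channels, this takes $\mathcal O(DMN\log(MN))$ operations. For $D=1$ and $Q=M$, the vector $\sqrt2\operatorname{Re}\Psi$ is exactly (1).

### 2.2. Theoretical Results

Depth does not change the kernel.

**Theorem 1.** The map $\Psi$ is invariant under circular shifts, and $\mathbb E\langle\Psi(\mathbf f),\Psi(\mathbf g)\rangle=\mathcal K(\mathbf f,\mathbf g)$.

It does change the variance.

**Theorem 2.** We have

$$\mathbb E\big|\langle\Psi(\mathbf f),\Psi(\mathbf g)\rangle-\mathcal K(\mathbf f,\mathbf g)\big|^2\le\Big[(1+v)\big(1+\tfrac2M\big)^{D-1}-1\Big]\,\mathcal K(\mathbf f,\mathbf f)\,\mathcal K(\mathbf g,\mathbf g)$$

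with either of the following values of $v$:

(a) $v=(1+\Lambda/Q)^D-1$, where $\Lambda=\min\{e^{128E/D^2},\,e^{E/D},\,N^{1/D}\}$;

(b) $v=32/Q$, provided that $Q\ge8$ and $D\ge\max\{16,\,4\log N\}$.

Thus a width $Q=M=\mathcal O(D\Lambda/\varepsilon^2)$ gives relative root-mean-square error $\varepsilon$. Concatenating rescaled independent copies of $\Psi$ gives a guarantee for a whole data set. The estimate remains an inner product, so it can be used in a linear SVM.

**Theorem 3.** Let $\varepsilon,\eta\in(0,1)$. There is a data-independent, shift-invariant random map $\Phi$ that uses

$$R=\mathcal O\Big(\frac{\min\{E,\log N\}}{\varepsilon^2}\,\log\frac{2L}{\eta}\Big)$$

Gaussian filters, has at most $2R$ real components, and has the following property. For any $L$ signals, with probability at least $1-\eta$, all $\mathbf f,\mathbf g$ among them satisfy

$$\big|\langle\Phi(\mathbf f),\Phi(\mathbf g)\rangle-\mathcal K(\mathbf f,\mathbf g)\big|\le\varepsilon\sqrt{\mathcal K(\mathbf f,\mathbf f)\,\mathcal K(\mathbf g,\mathbf g)}.$$

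When $E\le\log N$, the depth is $\mathcal O(\sqrt E)$ and one signal takes $\mathcal O(RN\log(RN))$ operations, essentially the same cost per filter as (1). For larger $E$, the time has one more factor $\log N$ and does not depend on $E$.

## 3. TEST SIGNALS

We ran no numerical experiments. Instead, we evaluate the features analytically on signals that show the bounds of Section 2 to be tight.

### 3.1. Signals

For $m\ge1$ and $N>2^m$, consider $m$ tones spaced by octaves:

$$f^\circ_t=\frac1{\sqrt{4\gamma N}}\sum_{j=0}^{m-1}\cos\big(2\pi2^jt/N\big),\qquad\gamma\|\mathbf f^\circ\|^2=\frac m8 .$$

### 3.2. Results for a Given Depth

**Theorem 4.** For all $D$, $Q$ and $M$,

$$\mathbb P\Big(\|\Psi(\mathbf f^\circ)\|^2\ge\tfrac14\mathcal K(\mathbf f^\circ,\mathbf f^\circ)\Big)\le2\Big(Q\,e^{-m/(1024D^2)}\Big)^{D/2}.$$

If $\tau_l$ and $\sigma_l$ are instead shared by all frequencies, the bound holds with $1024D$ in place of $1024D^2$.

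So the order $E/D^2$ of the exponent in Theorem 2 cannot be improved. Since $\|\psi\|^2\le2\|\Psi\|^2$ at depth one, the features (1) need $e^{\Omega(E)}$ filters to get within a factor two of a single kernel value. For $m$ near $\log_2N$, this is a positive power of the signal length.

### 3.3. Results for Arbitrary Networks

Both (1) and $\Phi$ see a signal only through its norm and its filter outputs. No other processing of these data needs fewer filters than Theorem 3, up to a constant.

**Theorem 5.** Let $\varepsilon\le1/48$ and $\eta<1/4$. Consider an estimator that receives $\|\mathbf f\|$, the outputs $\mathbf w_1*\mathbf f,\dots,\mathbf w_R*\mathbf f$ of independent white Gaussian filters, and randomness independent of the filters. Suppose that, for each $\mathbf f$ with $\gamma\|\mathbf f\|^2\le E$, it returns $(1\pm\varepsilon)\mathcal K(\mathbf f,\mathbf f)$ with probability at least $1-\eta$. Then

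$$R=\Omega\Big(\frac{\min\{E,\log N\}}{\varepsilon^2}\,\log\frac1{4\eta}\Big).$$

The estimator is not given the filters themselves, since it could then recover $\mathbf f$ by one deconvolution.

**Table 1.** Total number of filters for small constant $\varepsilon$ and $\eta$, when $N>2^E$.

| Scheme | Sufficient | Necessary |
|---|---|---|
| One layer, features (1) | $e^{\mathcal O(E)}$ [1] | $e^{\Omega(E)}$ |
| $D$ layers, routing shared by all frequencies | – | $\Omega(D)\,e^{\Omega(E/D)}$ |
| $D$ layers, Algorithm 1 | $\mathcal O(D^2)\,e^{\mathcal O(E/D^2)}$ | $\Omega(D)\,e^{\Omega(E/D^2)}$ |
| Best network on Gaussian filter outputs | $\mathcal O(E)$ | $\Omega(E)$ |

## 4. CONCLUSIONS

The exponential cost of random convolutional features comes from having a single layer. The kernel itself needs $\Theta(\min\{E,\log N\}/\varepsilon^2)$ Gaussian filters, and a deep random network attains this number. Depth acts here purely as variance reduction, since every depth has the same kernel.

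Our constants are not optimized. The bound $e^{128E/D^2}$ improves on $e^{E/D}$ only for $D>128$, so the practical gain remains to be measured. We also leave open the best power of $N$ at a fixed depth when the energy is unrestricted. Our results place the exponent between $\Omega(1/D^2)$ and $1/D$.

## 5. APPENDIX

After rescaling the signals, we may take $\gamma=1$. Let $(T^x\mathbf f)_k=f_{k+x}$. Reversing a filter preserves its law, so we may replace $(\mathbf w*\mathbf f)_t$ by $\langle\mathbf w,T^t\mathbf f\rangle$. Put

$$\kappa(\mathbf f,\mathbf g)=\operatorname{avg}_xe^{-\|T^x\mathbf f-\mathbf g\|^2/2}=e^{-(\|\mathbf f\|^2+\|\mathbf g\|^2)/2}\,\mathcal K(\mathbf f,\mathbf g),\qquad\kappa_f=\kappa(\mathbf f,\mathbf f).$$

### 5.1. Routing

The first lemma is a variant of the TensorSketch variance bound [11].

**Lemma 1.** For an array $Y_{\alpha,b}$ with $0\le b<Q$, let

$$(\mathcal SY)_c=\sum_{\tau(\alpha)+b=c}\sigma(\alpha)e^{\mathrm iu_b}Y_{\alpha,b},$$

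with $\tau,\sigma,u$ independent and uniform as in the Definition. Then $\langle\mathcal SY,\mathcal SY'\rangle$ has mean $\langle Y,Y'\rangle$ and variance at most $\frac2M\|Y\|^2\|Y'\|^2$. The same holds if the arrays have further indices on which $\mathcal S$ does not act.

*Proof.* The terms with $\alpha=\alpha'$ sum to $\langle Y,Y'\rangle$. Each ordered pair $\alpha\ne\alpha'$ contributes

$$\sigma(\alpha)\overline{\sigma(\alpha')}\sum_be^{\mathrm i(u_b-u_{b+d})}\,Y_{\alpha,b}\overline{Y'_{\alpha',b+d}},\qquad d=\tau(\alpha)-\tau(\alpha'),$$

where missing entries are zero. These contributions are centered and mutually orthogonal, and $d$ is uniform in $\mathbb Z_M$.

Given $d=0$, the second moment is at most $\|Y_\alpha\|^2\|Y'_{\alpha'}\|^2$. Given $d\ne0$, it equals $\sum_b|Y_{\alpha,b}|^2|Y'_{\alpha',b+d}|^2$, and the sum of these values over $d$ obeys the same bound. Summing over the pairs proves the claim. Further indices are handled by the triangle inequality in $L^2$, followed by Cauchy–Schwarz. □

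*Proof of Theorem 1.* Every step before the final average commutes with shifts, which gives invariance.

Let $\phi^f_{\mathbf w}(t)=e^{\mathrm i\langle\mathbf w,T^t\mathbf f\rangle}$. Let $\Xi^f_l$ be the array with entries

$$\hat z_{l,c}(\xi_l)\prod_{n=l+1}^DQ^{-1/2}\,\hat\phi^f_{\mathbf w_{n,b_n}}(\xi_n-\xi_{n-1}),$$

indexed by $(c,\xi_l,b_{l+1},\xi_{l+1},\dots,b_D,\xi_D)$ with $\xi_D=0$. Then $\Psi(\mathbf f)=e^{\|\mathbf f\|^2/2}\,\Xi^f_D$.

A product in time is a convolution in frequency. Hence $\Xi^f_l=\mathcal S\,\Xi^f_{l-1}$, where $\mathcal S$ acts on $\alpha=(c,\xi_{l-1})$ and $b=b_l$ and uses the fresh variables $\tau_l,\sigma_l,u_{l,\cdot}$. By Lemma 1, $X_l=\langle\Xi^f_l,\Xi^g_l\rangle$ is a martingale, with all filters revealed at the start. Its first term is

$$X_1=Q^{-D}\sum_{b_1,\dots,b_D}H_{fg}(\mathbf w_{1,b_1},\dots,\mathbf w_{D,b_D}),\tag{2}$$

where

$$H_{fg}(\mathbf w_1,\dots,\mathbf w_D)=\sum_{k_1+\dots+k_D=0}\ \prod_l\hat\phi^f_{\mathbf w_l}(k_l)\overline{\hat\phi^g_{\mathbf w_l}(k_l)}=\operatorname{avg}_x\prod_l\operatorname{avg}_te^{\mathrm i\langle\mathbf w_l,\,T^t(T^x\mathbf f-\mathbf g)\rangle}.\tag{3}$$

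The factors in the last product are independent, each with mean $e^{-\|T^x\mathbf f-\mathbf g\|^2/(2D)}$. Therefore $\mathbb EX_D=\mathbb EX_1=\kappa(\mathbf f,\mathbf g)$. □

### 5.2. Variance

Let $r_k(x)=1-\cos(2\pi kx/N)$. For $\mu\in[0,\infty)^N$, define

$$F(\mu)=-\log\operatorname{avg}_xe^{-\sum_k\mu_kr_k(x)},$$

and let $\nu_\mu$ be the distribution on $\mathbb Z_N$ proportional to $e^{-\sum_k\mu_kr_k(x)}$. The function $F$ is concave, $F(0)=0$, and

$$q_k(\mu):=\partial_kF(\mu)=\mathbb E_{\nu_\mu}r_k\ge0 .$$

Jensen's inequality gives $F(\mu)\le\sum_k\mu_k$, and the term $x=0$ gives $F(\mu)\le\log N$.

The *power spectrum* of $\mathbf f$ is $\lambda_k=N|\hat f(k)|^2$. It satisfies $\sum_k\lambda_k=\|\mathbf f\|^2$ and $\frac12\|T^x\mathbf f-\mathbf f\|^2=\sum_k\lambda_kr_k(x)$. In particular, $\kappa_f=e^{-F(\lambda)}$.

**Lemma 2** (Ginibre [15]). Each $q_k(\mu)$ is nonincreasing in every coordinate of $\mu$.

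*Proof.* Let $c_k=1-r_k$. The quantity $-\partial_nq_k=\operatorname{Cov}_{\nu_\mu}(c_k,c_n)$ is a positive multiple of

$$\sum_{x,y}\big(c_k(x)-c_k(y)\big)\big(c_n(x)-c_n(y)\big)\,e^{\sum_p\mu_p(c_p(x)+c_p(y))}.$$

Substitute $x=(a+b)/2$ and $y=(a-b)/2$, where $a,b\in\mathbb Z_{2N}$ have equal parity. This covers each pair $(x,y)$ twice. We have

$$c_k(x)-c_k(y)=-2\sin\tfrac{\pi ka}N\sin\tfrac{\pi kb}N,\qquad c_p(x)+c_p(y)=2\cos\tfrac{\pi pa}N\cos\tfrac{\pi pb}N .$$

Expanding the exponential gives a nonnegative combination of terms $h(a)h(b)$ with $h$ real. Each such term sums to $(\sum_{a\text{ even}}h(a))^2+(\sum_{a\text{ odd}}h(a))^2\ge0$. □

The next lemma combines Banaszczyk's argument for discrete Gaussians [16] with Davies' exponential conjugation [17].

**Lemma 3.** Let $\mathbf g$ have power spectrum $\mu$, and put $\mathbf v_a=T^a\mathbf g$. Let $a_0,a_1,\dots$ be a random walk on $\mathbb Z_N$ with uniform start and step law $\nu_\mu$. For fixed $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^N$,

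$$\mathbb E\exp\sum_{p=1}^n\langle\mathbf z_p,\mathbf v_{a_p}-\mathbf v_{a_{p-1}}\rangle\le\exp\Big(\frac12\sum_p\|\mathbf z_p\|^2\Big).$$

*Proof.* Let $\Gamma_{\mathbf z}(a,b)=e^{-\|\mathbf v_a+\mathbf z-\mathbf v_b\|^2/2}$. The matrix $\Gamma_0$ is symmetric and nonnegative with constant row sum $Z$, so its operator norm is $Z$.

The Gaussian Gram matrix of the $2N$ points $\mathbf v_a+\mathbf z$ and $\mathbf v_b$ is positive semidefinite. Both of its diagonal blocks equal $\Gamma_0$, and its off-diagonal block is $\Gamma_{\mathbf z}$. Hence $\|\Gamma_{\mathbf z}\|\le Z$.

The transition matrix of the walk is $\Gamma_0/Z$, and $\Gamma_0(a,b)e^{\langle\mathbf z,\mathbf v_b-\mathbf v_a\rangle}=e^{\|\mathbf z\|^2/2}\Gamma_{\mathbf z}(a,b)$. The expectation therefore equals

$$e^{\sum_p\|\mathbf z_p\|^2/2}\cdot\frac1N\,\mathbf 1^\top\prod_p\big(\Gamma_{\mathbf z_p}/Z\big)\,\mathbf 1,$$

and the second factor is at most 1. □

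The following lemma is the main step. It shows that, under the weights $\mu_kq_k(\mu)$, *any* set of frequencies obeys a subgaussian bound like Rudin's inequality for lacunary frequencies [18].

**Lemma 4.** Let $\mu$ be the power spectrum of a signal, and put $\ell_k=\mu_kq_k(\mu)$. Let $t_1,\dots,t_j$ be independent and uniform in $\mathbb Z_N$, with $j\le D$, and put $A_k=\frac1D\sum_{l\le j}e^{2\pi\mathrm ikt_l/N}$. For $0\le a\le D/8$,

$$\mathbb E\exp\Big(a\sum_k\ell_k|A_k|^2\Big)\le\exp\Big(\frac{2aj}{D^2}\sum_k\ell_k\Big).$$

*Proof.* Keep the notation of Lemma 3, and let $P=\sum_x\nu_\mu(x)T^x=\Gamma_0/Z$. Then $0\preceq P\preceq I$, and $P$ has eigenvalue $1-q_k(\mu)$ at frequency $k$.

Given $a_0=t$, the increment $\mathbf v_{a_p}-\mathbf v_{a_{p-1}}$ has mean $P^{p-1}(P-I)\mathbf v_t$. Apply Lemma 3 with

$$\mathbf z_p=-P^{p-1}(I+P)(I-P)^{1/2}\mathbf z,\qquad\sum_{p\le n}\|\mathbf z_p\|^2=\langle\mathbf z,(I-P^{2n})(I+P)\mathbf z\rangle\le2\|\mathbf z\|^2 .$$

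Jensen's inequality, conditionally on $a_0$, gives

$$\operatorname{avg}_t\exp\big\langle\mathbf z,(I-P^{2n})(I-P)^{1/2}\mathbf v_t\big\rangle\le e^{\|\mathbf z\|^2}.$$

Put $\mathbf y_t=(I-P)^{1/2}\mathbf v_t$ and let $n\to\infty$. We obtain $\operatorname{avg}_te^{\langle\mathbf z,\mathbf y_t\rangle}\le e^{\|\mathbf z\|^2}$. Moreover,

$$\|\mathbf y_t\|^2=\sum_k\ell_k,\qquad\Big\|\sum_{l\le j}\mathbf y_{t_l}\Big\|^2=D^2\sum_k\ell_k|A_k|^2 .$$

For every vector $\mathbf s$ and every $\beta\ge0$, it follows that

$$\operatorname{avg}_te^{\beta\|\mathbf s+\mathbf y_t\|^2}\le e^{\beta\sum_k\ell_k}\,e^{(\beta+4\beta^2)\|\mathbf s\|^2}.$$

Use this to remove the $j$ summands one at a time, starting from $\beta_0=a/D^2\le1/(8D)$. Each step lowers $1/\beta$ by at most 4, so $\beta$ stays at most $2\beta_0$. □

Now let $H^{(j)}_{fg}=\mathbb E[H_{fg}\mid\mathbf w_1,\dots,\mathbf w_j]$ and $I_j(\mathbf f)=\mathbb E|H^{(j)}_{ff}|^2/\kappa_f^2$.

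**Lemma 5.** Let $\mathbf f$ have power spectrum $\lambda$, and let $1\le j\le D$. Then $I_j(\mathbf f)\le\Lambda^j$. If $D\ge16$ and $j\le D/2$, then also $I_j(\mathbf f)\le\exp(8jF(\lambda)/D^2)$.

*Proof.* Put $\Delta_x=T^x\mathbf f-\mathbf f$ and $A=\frac1D\sum_{l\le j}T^{t_l}$, with the $t_l$ as in Lemma 4. The eigenvalues of $A$ are the $A_k$. Taking Gaussian expectations in (3) gives

$$I_j=\mathbb E_A\,\mathbb E_{x,y\sim\nu_\lambda}\exp\langle\Delta_x,A\Delta_y\rangle ,$$

with $x$, $y$ and $A$ independent. Since $T^{-t}A$ has the same law as $A$, we may replace $\Delta_x$ by $T^t\Delta_x$ with $t$ uniform. Lemma 3 with $n=1$ then yields

$$I_j\le\mathbb E_A\mathbb E_y\,e^{\|A\Delta_y\|^2/2}=\mathbb E_A\,e^{F(\lambda)-F(s\lambda)},\qquad s_k=1-|A_k|^2,\tag{4}$$

where $s\lambda$ is the coordinatewise product. We have $s_k\ge1-j^2/D^2$. By monotonicity and concavity of $F$,

$$I_j\le e^{j^2F(\lambda)/D^2}\le\big(\min\{e^{E/D},N^{1/D}\}\big)^j.$$

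This proves $I_j\le\Lambda^j$ when $D\le128$.

Next let $D\ge16$ and $J=\lfloor D/16\rfloor$. Integrate the gradient of $F$ along the path $\theta\mapsto\min(s,\theta)\lambda$, $0\le\theta\le1$, and apply Lemma 2:

$$F(s\lambda)=\sum_k\lambda_k\int_0^{s_k}q_k\big(\min(s,\theta)\lambda\big)\,d\theta\ \ge\ \sum_k\lambda_k\int_0^{s_k}q_k(\theta\lambda)\,d\theta .$$

Therefore

$$F(\lambda)-F(s\lambda)\le\sum_k\lambda_k\int_{s_k}^1q_k(\theta\lambda)\,d\theta .$$

The range $\theta\le2^{-J}$ contributes at most $F(2^{-J}\lambda)\le2^{-J}E$.

For $1\le n\le J$, the set $[s_k,1]\cap[2^{-n},2^{1-n}]$ has length at most $2^{1-n}|A_k|^2$. For $n=1$ this holds because $1-s_k=|A_k|^2$. For $n\ge2$, the set is empty unless $|A_k|^2\ge\frac12$. On this set $q_k(\theta\lambda)\le q_k(2^{-n}\lambda)$, by Lemma 2. With $\ell^{(n)}_k=2^{-n}\lambda_kq_k(2^{-n}\lambda)$, we get

$$F(\lambda)-F(s\lambda)\le2^{-J}E+2\sum_{n=1}^J\sum_k\ell^{(n)}_k|A_k|^2.\tag{5}$$

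The function $\varphi(\theta)=F(\theta\lambda)$ is concave, so

$$\sum_k\ell^{(n)}_k=2^{-n}\varphi'(2^{-n})\le2\big(\varphi(2^{-n})-\varphi(2^{-n-1})\big).$$

These bounds telescope to at most $2F(\lambda)$. Insert (5) into (4), apply Hölder's inequality with $J$ equal exponents, and use Lemma 4 with $\mu=2^{-n}\lambda$ and $a=2J\le D/8$. This gives

$$I_j\le\exp\big(2^{-J}E+8jF(\lambda)/D^2\big).$$

If $D\ge128$, then $J\ge8$ and $2^{-J}D^2\le256(J+1)^22^{-J}\le81$. Hence $I_j\le e^{89jE/D^2}$, which completes the first claim.

If $j\le D/2$, then every $s_k\ge\frac34$. The range $\theta\le2^{-J}$ then contributes nothing, so the term $2^{-J}E$ can be dropped. □

*Proof of Theorem 2.* The first expression in (3) gives $H_{ff}\ge0$ and $|H_{fg}|^2\le H_{ff}H_{gg}$. Two more applications of Cauchy–Schwarz give

$$\mathbb E|H^{(j)}_{fg}|^2\le\kappa_f\kappa_g\sqrt{I_j(\mathbf f)I_j(\mathbf g)} .$$

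Two independent uniform index tuples in (2) agree in a binomial number of layers. Since $H_{fg}$ is symmetric in its arguments, $\operatorname{Var}X_1=V(1/Q)$, where

$$V(p)=\sum_{j=0}^D\binom Djp^j(1-p)^{D-j}\,\mathbb E|H^{(j)}_{fg}|^2-\kappa(\mathbf f,\mathbf g)^2 .$$

We claim that $\operatorname{Var}X_1\le v\kappa_f\kappa_g$ in both cases.

For (a), the term $j=0$ is at most $\kappa(\mathbf f,\mathbf g)^2$. By Lemma 5, the other terms total at most $\kappa_f\kappa_g\sum_{j\ge1}\binom Dj(\Lambda/Q)^j=v\kappa_f\kappa_g$.

For (b), Lemma 5 gives $I_j\le e$ for $j\le D/2$, and $I_j\le N$ for all $j$. A binomial variable with parameters $D$ and $\frac18$ exceeds $D/2$ with probability at most $2^D8^{-D/2}\le1/N$. Hence $V(\frac18)\le(e+1)\kappa_f\kappa_g$. The orthogonal Hoeffding decomposition $H_{fg}=\sum_SH_S$, over sets $S$ of layers, shows that $V(p)=\sum_{S\ne\emptyset}p^{|S|}\,\mathbb E|H_S|^2$. So $V(p)/p$ is nondecreasing, and $V(1/Q)\le\frac8QV(\frac18)\le\frac{32}Q\kappa_f\kappa_g$.

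It remains to add the variance due to routing. Taking $\mathbf g=\mathbf f$ in the claim and applying Lemma 1 repeatedly,

$$\mathbb E\|\Xi^f_l\|^4\le(1+v)(1+2/M)^{l-1}\kappa_f^2 .$$

Lemma 1 and Cauchy–Schwarz then give

$$\mathbb E|X_{l+1}-X_l|^2\le\tfrac2M(1+v)(1+2/M)^{l-1}\kappa_f\kappa_g .$$

Adding these terms for $1\le l<D$ to $\operatorname{Var}X_1$ proves the theorem. □

### 5.3. High Probability

*Proof of Theorem 3.* Choose the parameters as follows.

- If $E\le\log N$, take $D=\lceil\sqrt{128E}\,\rceil$ and $Q=M=\lceil240D/\varepsilon\rceil$, and use case (a).
- Otherwise, take $D=\max\{16,\lceil4\log N\rceil\}$, $Q=\lceil1632/\varepsilon\rceil$ and $M=DQ$, and use case (b).

In both cases the bracket in Theorem 2 is at most $e^{\varepsilon/48}-1\le v_0:=\varepsilon/24$, and $M\le DQ=\mathcal O(\min\{E,\log N\}/\varepsilon)$.

Take $B=G\lceil1/\varepsilon\rceil$ independent copies $\Psi_1,\dots,\Psi_B$, split into $G=\lceil30\log(2L/\eta)\rceil$ equal groups. Let $n(\mathbf f)$ be the median of the group means of $\|\Psi_b(\mathbf f)\|^2$. Identify $\mathbb C^M$ with $\mathbb R^{2M}$, read $0/0$ as $0$, and set

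$$\Phi(\mathbf f)=\sqrt{n(\mathbf f)/B}\ \big(\Psi_b(\mathbf f)/\|\Psi_b(\mathbf f)\|\big)_{b\le B}.$$

This map uses $R=BDQ$ filters. By Chebyshev's inequality, a group mean lies outside $(1\pm\frac\varepsilon2)\mathcal K(\mathbf f,\mathbf f)$ with probability at most $\frac16$. By Hoeffding's inequality, $n(\mathbf f)$ does so with probability at most $e^{-G/8}$.

Fix one copy and put $\mathbf p=\Psi(\mathbf f)/\sqrt{\mathcal K(\mathbf f,\mathbf f)}$. Define $\mathbf p'$ likewise from $\mathbf g$. Let

$$\rho=\mathbb E\langle\mathbf p,\mathbf p'\rangle\in[-1,1],\qquad W=\frac{\langle\mathbf p,\mathbf p'\rangle}{\|\mathbf p\|\|\mathbf p'\|},\qquad U=1-\|\mathbf p\|\|\mathbf p'\| .$$

The product $\|\mathbf p\|\|\mathbf p'\|$ lies between $\|\mathbf p\|^2$ and $\|\mathbf p'\|^2$, so $\mathbb EU^2\le2v_0$. Both squared norms have mean 1 and $|\sqrt y-1|\le|y-1|$, so

$$0\le\mathbb EU=\tfrac12\mathbb E(\|\mathbf p\|-\|\mathbf p'\|)^2\le2v_0 .$$

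Since $W=\langle\mathbf p,\mathbf p'\rangle+WU$ and $|W|\le1$, we obtain

$$\mathbb E(W-\rho)^2\le(1+\sqrt2)^2v_0\le\tfrac\varepsilon4,\qquad|\mathbb EW-\rho|=\big|\mathbb E[(W-\rho)U]+\rho\,\mathbb EU\big|\le(\sqrt{12}+2)v_0\le\tfrac\varepsilon4 .$$

By Bernstein's inequality, the mean $\overline W$ of the $B$ copies of $W$ is within $\varepsilon/2$ of $\rho$, except with probability $2e^{-3B\varepsilon/40}$. Since $\langle\Phi(\mathbf f),\Phi(\mathbf g)\rangle=\sqrt{n(\mathbf f)n(\mathbf g)}\;\overline W$, the relative error is at most $\varepsilon$ outside these events. Their total probability is at most $2L^2e^{-3G/40}+Le^{-G/8}\le\eta$. □

### 5.4. Lower Bounds

Let $\lambda$ be the power spectrum of $\mathbf f^\circ$. Then

$$\varphi(\theta):=F(\theta\lambda)=\frac{\theta m}8-\log\operatorname{avg}_x\exp\Big(\frac\theta8\sum_{j<m}\cos\frac{2\pi2^jx}N\Big).$$

We use the classical Riesz product estimate. For $|y|\le1$, we have $e^{by}\le\cosh b+y\sinh b$. No nonempty signed sum of distinct powers $2^j$, $j<m$, vanishes modulo $N$. So the average above is at most $\cosh^m(\theta/8)\le e^{m\theta^2/128}$.

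Hence $\varphi(4)\ge3m/8$, while $\varphi(2)\le m/4$. By concavity,

$$\varphi(1+\delta)-\varphi(1)\ge\delta m/16\qquad(0\le\delta\le1).\tag{6}$$

*Proof of Theorem 4.* Take $\mathbf f=\mathbf g=\mathbf f^\circ$, and write $H=H_{ff}$ and $\kappa=e^{-\varphi(1)}$. The variable $H\ge0$ depends on only $2mD$ independent Gaussian coordinates, namely the components of the filters at the $m$ tones.

Let $\mathcal L$ be the likelihood ratio that multiplies the variances of these coordinates by $1+\delta$. Scaling the filters has the same effect as scaling the signal, so $\mathbb E[H\mathcal L]=e^{-\varphi(1+\delta)}$. A Gaussian integral gives

$$\mathbb E[1/\mathcal L]=\Big(1+\frac{\delta^2}{1+2\delta}\Big)^{mD}\le e^{mD\delta^2}.$$

Take $\delta=1/(32D)$. By Cauchy–Schwarz and (6),

$$\big(\mathbb E\sqrt{H/\kappa}\big)^2\le e^{-\delta m/16+mD\delta^2}=e^{-m/(1024D)}.\tag{7}$$

The martingale property, (2) and the subadditivity of the square root now give

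$$\mathbb E\sqrt{X_D/\kappa}\le\mathbb E\sqrt{X_1/\kappa}\le Q^{D/2}e^{-m/(2048D)} .$$

Markov's inequality proves the first claim.

If the routing is shared by all frequencies, each tuple $(b_1,\dots,b_D)$ contributes to exactly one output channel. Up to the energy prefactor and a unit factor determined by the routing, its contribution is

$$Q^{-D/2}\,e^{\mathrm i\sum_lu_{l,b_l}}\,\operatorname{avg}_t\phi^f_{\mathbf w}(t),\qquad\mathbf w=\sum_l\mathbf w_{l,b_l}.$$

Averaging the squared norm over the phases $u$ removes all cross terms. What remains is the mean of $Q^D$ variables, each distributed as $H$ at depth one. The same argument, with (7) applied at depth one, proves the second claim. □

*Proof of Theorem 5.* Take $m=\min\{\lfloor E\rfloor,\lceil\log_2N\rceil-1\}$. Then $2^m<N$ and $m\ge\frac12\min\{E,\log N\}$. Put $\delta=48\varepsilon/m\le1$, and define

$$\mathbf f_\theta=\sqrt\theta\,\mathbf f^\circ+\sqrt{\frac{(3-\theta)m}{8N}}\ \mathbf 1,\qquad\theta\in\{1,1+\delta\}.$$

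Both signals have energy $3m/8\le E$, and $\mathcal K(\mathbf f_\theta,\mathbf f_\theta)=e^{3m/8-\varphi(\theta)}$. By (6), the ratio of the two kernel values is at least $e^{3\varepsilon}>\frac{1+\varepsilon}{1-\varepsilon}$. The estimator therefore distinguishes the two signals, with error probability at most $\eta$ on each.

In the real Fourier basis, $\mathbf w*\mathbf f_\theta$ has $2m+1$ nonzero coordinates, which are independent centered Gaussians. Passing from $\theta=1$ to $\theta=1+\delta$ multiplies their variances by $1+\delta$ or by $1-\delta/2$. A variance ratio $\rho\ge\frac12$ contributes $\frac12(\rho-1-\log\rho)\le\frac12(\rho-1)^2$ to the Kullback–Leibler divergence. The total divergence is thus $\mathrm{KL}\le2Rm\delta^2$.

By the Bretagnolle–Huber inequality [19], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence

$$R\ge\frac{m}{4608\,\varepsilon^2}\log\frac1{4\eta}.\qquad□$$

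## 6. REFERENCES

[1] A. Jiménez and B. Raj. *"Time signal classification using random convolutional features."* ICASSP, 2019.

[2] G. Wachman, R. Khardon, P. Protopapas and C. R. Alcock. *"Kernels for periodic time series arising in astronomy."* ECML PKDD, 2009.

[3] A. Rahimi and B. Recht. *"Random features for large-scale kernel machines."* NIPS, 2007.

[4] Y. Mroueh, S. Voinea and T. Poggio. *"Learning with group invariant features: a kernel perspective."* arXiv:1506.02544, 2015.

[5] S. Mei, T. Misiakiewicz and A. Montanari. *"Learning with invariances in random features and kernel models."* arXiv:2102.13219, 2021.

[6] D. Chen and J. M. Phillips. *"Relative error embeddings of the Gaussian kernel distance."* arXiv:1602.05350, 2016.

[7] K. Cheng, S. H.-C. Jiang, L. Wei and Z. Wei. *"On the relative error of random Fourier features for preserving kernel distance."* arXiv:2210.00244, 2022.

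[8] H. Shafieasl and J. M. Phillips. *"Rotation-invariant sketches for cyclic signals and shape comparison."* arXiv:2605.27498, 2026.

[9] S. Dirksen, P. Finke and P. Geuchen. *"Memorization capacity of invariant convolutional neural nets."* arXiv:2610.38938, 2026.

[10] T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff and A. Zandieh. *"Oblivious sketching of high-degree polynomial kernels."* SODA, 2020.

[11] N. Pham and R. Pagh. *"Fast and scalable polynomial kernels via explicit feature maps."* KDD, 2013.

[12] J. M. Phillips and W. M. Tai. *"The GaussianSketch for almost relative error kernel distance."* arXiv:1811.04136, 2018.

[13] A. Zandieh, I. Han, H. Avron, N. Shoham, C. Kim and J. Shin. *"Scaling neural tangent kernels via sketching and random features."* arXiv:2106.07880, 2021.

[14] A. Daniely, R. Frostig, V. Gupta and Y. Singer. *"Random features for compositional kernels."* arXiv:1703.07872, 2017.

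[15] J. Ginibre. *"General formulation of Griffiths' inequalities."* Communications in Mathematical Physics 16, 1970.

[16] W. Banaszczyk. *"Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$."* Discrete & Computational Geometry 13, 1995.

[17] E. B. Davies. *"Explicit constants for Gaussian upper bounds on heat kernels."* American Journal of Mathematics 109, 1987.

[18] W. Rudin. *"Trigonometric series with gaps."* Journal of Mathematics and Mechanics 9, 1960.

[19] J. Bretagnolle and C. Huber. *"Estimation des densités: risque minimax."* Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 47, 1979.
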